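\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of Variational Posterior Contraction\\
for the Two-Parameter Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of an Ising model contains a partition function that is hard to
compute, so inference is often based on the pseudo-likelihood. Kim,
Bhattacharya and Maiti gave a contraction theorem for a Gaussian variational
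approximation to the resulting posterior of the inverse temperature and the
magnetization. We give a short, self-contained proof of that theorem. It uses
one second moment bound, a second order Taylor formula and Jensen's inequality.
The argument needs no mean field assumption on the coupling matrix, and it
gives the rate $n^{-1/2}$, with no logarithmic factor, for both the variational
posterior and its mean.
\end{abstract}

\section{Introduction}

Binary observations attached to the vertices of a graph are commonly described
by the Ising model \cite{Ising}. In the version studied here, a known coupling
matrix $A_n$ records which of the $n$ spins interact. Two numbers are unknown:
an inverse temperature $\beta>0$, which scales the interactions, and a
magnetization parameter $B\neq0$, which biases every spin in the same
direction.

What can be estimated depends on the number of configurations observed. With
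many independent copies one can learn the graph itself \cite{Bresler,RWL}. With
a single copy, the usual tool is Besag's pseudo-likelihood \cite{Besag}. Its
maximizer was analyzed for $\beta$ alone in \cite{Chatterjee,BM} and for the
pair $(\beta,B)$ by Ghosal and Mukherjee \cite{GM}. Joint estimation has since
been extended to spin glasses \cite{CSW}, Potts models \cite{MMK} and cubic
tensor models \cite{MSW}.

On the Bayesian side, posteriors built from pseudo-likelihoods are treated in
\cite{Miller}, and general theory for variational approximations is developed
in \cite{ARC,AR,NWGA,WB,ZG}. Kim, Bhattacharya and Maiti \cite{KBM} combined
the two devices for an Ising model observed once. Their main result,
\cite[Theorem 3.1]{KBM}, states that the variational posterior concentrates on
shrinking balls around the true parameter. The purpose of this paper is to
prove that result simply.

{\em Methodological Contribution:}
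The proof in \cite{KBM} compares the pseudo-likelihood with the true
likelihood. This calls for mean field estimates from \cite{BasakM,CD} and a
spectral covering argument for the total mass of the pseudo-likelihood. It also
uses a third order expansion, a division of the parameter space into eight
regions, and two results imported from \cite{GM}. We never compare the two
likelihoods, and we import nothing. Once the gradient and the curvature of the
log pseudo-likelihood are controlled, contraction is a deterministic
consequence of Jensen's inequality. The delicate input is the curvature, which
\cite{GM} obtains through nonlinear large deviations. We obtain it by applying,
to two fixed vectors, the same second moment bound that controls the gradient.

{\em Theoretical Contribution:}
The shorter argument proves more. It dispenses with the mean field assumption
of \cite{KBM}. This matters because that assumption, as printed, is
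incompatible with the other two (see Section~\ref{sec:main}). It allows every
radius $\varepsilon_n$ with $n\varepsilon_n^2\to\infty$. It also gives
$\sqrt n$-consistency of the variational Bayes estimator. This contains
\cite[Corollary 3.5]{KBM}, whose proof there assumes an inequality supported by
numerical evidence.

Section~\ref{sec:model} fixes the model and the procedure.
Section~\ref{sec:main} states the results, credits the ideas used and outlines
the argument. Complete proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Model and methods}\label{sec:model}

The setting is that of \cite{KBM}. Throughout, $\|\cdot\|$ is the Euclidean
norm, $\one$ is the vector of ones, and $\bar v$ is the average of the
coordinates of a vector $v$.

\subsection{Ising model}
Let $A=A_n$ be a known symmetric $n\times n$ matrix with nonnegative entries
and zero diagonal, for instance a scaled adjacency matrix. We observe one
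vector $x\in\{-1,1\}^n$ drawn from
\[
\Prob_0(x)\propto\exp\Big(\frac{\beta_0}{2}x^\top Ax+B_0\sum_{i=1}^n x_i\Big),
\]
where $\theta_0=(\beta_0,B_0)$ is fixed, $\beta_0>0$ and $B_0\ne0$. The symbols
$\E_0$, $O_p$ and $o_p$ refer to this law.

\subsection{Pseudo-likelihood}
Let $m=Ax$ be the vector of local fields. The only property of $\Prob_0$ that
we use is
\begin{equation}\label{eq:b}
\E_0(x_i\mid x_j,\ j\ne i)=b_i:=\tanh(\beta_0m_i+B_0).
\end{equation}
Multiplying the one-spin conditional probabilities under $\theta=(\beta,B)$
gives the pseudo-likelihood
\[
L(\theta)=\prod_{i=1}^n\frac{e^{x_i(\beta m_i+B)}}{2\cosh(\beta m_i+B)}.
\]
We work with the loss $\Lambda(\theta)=\log L(\theta_0)-\log L(\theta)$, which
is defined for all $\theta\in\R^2$.

\subsection{Bayesian formulation}
Under the prior $P$, the variables $\log\beta$ and $B$ are independent standard
normals. Its density on $\Theta=(0,\infty)\times\R$ satisfies
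\begin{equation}\label{eq:prior}
p(\theta)=\frac1{2\pi}\exp\Big(-\log\beta-\frac{(\log\beta)^2+B^2}{2}\Big)
\le\frac{\sqrt e}{2\pi}<1.
\end{equation}
The posterior $\Pi=\Pi(\cdot\mid x)$ has density proportional to $Lp$, or
equivalently to $e^{-\Lambda}p$.

\subsection{Variational inference}
Let $\mathcal Q^{\bf BN}$ consist of the laws under which $(\log\beta,B)$ is a
nondegenerate bivariate normal vector, and let $\mathcal Q^{\bf MF}$ be the
subfamily with independent coordinates. Let $\mathcal Q$ be either family. The
variational posterior $Q^*$ minimizes $\KL(Q,\Pi)$ over $Q\in\mathcal Q$.
Equivalently, it minimizes
\begin{equation}\label{eq:F}
F(Q):=\E_Q\Lambda+\KL(Q,P)=\KL(Q,\Pi)-\log\int_\Theta e^{-\Lambda}p\,d\theta,
\end{equation}
which is the negative evidence lower bound up to a term free of $Q$. All terms
are finite, since $\Lambda$ grows at most linearly. Exact minimization is not
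needed: $Q^*$ may be any member of $\mathcal Q$, chosen as a function of $x$,
such that
\begin{equation}\label{eq:opt}
F(Q^*)\le\inf_{Q\in\mathcal Q}F(Q)+1.
\end{equation}

\section{Main Theoretical Results}\label{sec:main}

Let $r=A\one$ be the vector of row sums. We list the three hypotheses of
\cite{KBM} with their original numbers. Only the first and the third will be
used.

\begin{assumption}[Bounded row sums]\label{as:1}
There is a constant $\gamma>0$ with $r_i\le\gamma$ for all $i$ and $n$.
\end{assumption}

\begin{assumption}[Mean field]\label{as:2}
For a sequence $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$,
\[
\text{(i)}\ \sum_{i,j}A_{ij}=O(n\epsilon_n^2),\qquad
\text{(ii)}\ \sum_{i,j}A_{ij}^2=o(n\epsilon_n^2).
\]
\end{assumption}

\begin{assumption}[Irregular row sums]\label{as:3}
The variance $v_n=\frac1n\sum_i(r_i-\bar r)^2$ satisfies $\liminf_n v_n>0$.
\end{assumption}

Put $\mathcal U_\varepsilon=\{\theta:\|\theta-\theta_0\|\le\varepsilon\}$.
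Under these hypotheses, \cite[Theorem 3.1]{KBM} asserts that
\begin{equation}\label{eq:KBM}
Q^*(\mathcal U_{\varepsilon_n}^c)\to0\ \text{ in $\Prob_0$-probability},
\qquad \varepsilon_n=\epsilon_n\sqrt{M_n\log n},
\end{equation}
for any slowly increasing $M_n\to\infty$ with $\varepsilon_n\to0$.

Read literally, the three hypotheses conflict: Assumptions \ref{as:1} and
\ref{as:2}(i) give $v_n\le\gamma\bar r=O(\epsilon_n^2)\to0$. We make no use of
this conflict. Assumption~\ref{as:3} cannot simply be deleted, since $A=0$
satisfies the other two and carries no information about $\beta$. We therefore
delete Assumption~\ref{as:2} entirely, so that our theorem covers any amended
form of it. The remaining two are compatible. For example, the scaled adjacency
matrix of a complete bipartite graph with parts of sizes about $n/3$ and $2n/3$
has row sums tending to $3/2$ and $3/4$, and $v_n\to1/8$.

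We measure the distance from the truth by
\[
h(\theta)=\sqrt n\,\|\theta-\theta_0\|,\qquad
\rho(\theta)=n\min\{\|\theta-\theta_0\|^2,\ \|\theta-\theta_0\|\}.
\]

\begin{theorem}[Posterior Contraction]\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:3}, and for either variational family,
$\E_{Q^*}\rho=O_p(1)$. Consequently, for every sequence
$\varepsilon_n\in(0,1]$,
\[
Q^*(\mathcal U_{\varepsilon_n}^c)=O_p\Big(\frac1{n\varepsilon_n^2}\Big).
\]
In particular, \eqref{eq:KBM} holds whenever $n\epsilon_n^2\to\infty$,
$M_n\to\infty$ and $\varepsilon_n\to0$, and then
$Q^*(\mathcal U_{\varepsilon_n}^c)=o_p(1/M_n)$.
\end{theorem}

Three lemmas lead to the theorem; they are proved in Appendix~\ref{app:A}. The
first is the only computation with the Ising measure.

\begin{lemma}\label{lem:var}
Suppose Assumption~\ref{as:1} holds. Let $f=w+Dx$, where the vector $w$ and the
matrix $D$ are nonrandom, $D$ has zero diagonal, and
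$|w_i|+\sum_j|D_{ij}|\le a$ for all $i$. Then
\[
\E_0\big[(f^\top(x-b))^2\big]\le(8+2\beta_0\gamma)\,a^2n.
\]
\end{lemma}

Bounds of this type go back to Chatterjee \cite{Chatterjee}; see also
\cite[Lemma 2.1]{GM}. Our proof uses the known device of deleting one spin, as
in \cite[Lemma 2.1]{CSW}.

\begin{lemma}\label{lem:T}
Let $T_n=\frac1n\sum_i(m_i-\bar m)^2$. Under Assumptions \ref{as:1} and
\ref{as:3}, there is a constant $\tau>0$ such that $\Prob_0(T_n\ge\tau)\to1$.
\end{lemma}

Ghosal and Mukherjee identified the role of $T_n$ and bounded it below for
irregular mean field matrices \cite[Theorem 1.11]{GM}. Analogous results
without a mean field hypothesis appear in \cite[Theorem 1.4]{MMK} for Potts
models and in \cite[Theorem 1.4]{MSW} for cubic tensors, so we do not claim the
statement as new. The underlying reason is also from \cite{GM}: if the row sums
vary and $B_0\neq0$, no constant vector nearly solves the mean field equations.
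There the equations are shown to hold approximately in Euclidean norm. We need
them only along $\one$ and $r-\bar r\one$, and for this Lemma~\ref{lem:var} is
enough.

\begin{lemma}\label{lem:loss}
Suppose Assumption~\ref{as:1} holds. For $\tau,K>0$, define the event
\[
\mathcal E_K=\{T_n\ge\tau,\ \|\nabla\Lambda(\theta_0)\|\le K\sqrt n\}.
\]
There are positive constants $\kappa=\kappa(\theta_0,\gamma,\tau)$ and
$C=C(\theta_0,\gamma,\tau,K)$ such that, on $\mathcal E_K$ and for
$n\ge(K/\kappa)^2$,
\[
2\kappa\rho(\theta)-C\le\Lambda(\theta)\le C\,(1+h(\theta)^2)
\qquad\text{for all }\theta\in\R^2.
\]
\end{lemma}

This lemma is deterministic. Its eigenvalue bound and its use of convexity
follow \cite[(2.7)--(2.9)]{GM}.

\medskip
\noindent{\bf A variational inequality:}
For $Q\in\mathcal Q$ with density $q$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\kappa\,\E_Q\rho-F(Q)=\E_Q\log\frac{e^{\kappa\rho-\Lambda}p}{q}
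\le\log\int_\Theta e^{\kappa\rho-\Lambda}p\,d\theta .
\end{equation}
This is the easy half of the Donsker--Varadhan formula. Combining it with a
trial distribution is standard \cite{ARC,AR,ZG}, and our trial distribution is
the one chosen in \cite{KBM}.

\medskip
\noindent{\bf Sketch of proof of Theorem \ref{thm:main}:}
By Lemmas \ref{lem:var} and \ref{lem:T}, the event $\mathcal E_K$ is likely
when $K$ is large. On it, the lower bound of Lemma~\ref{lem:loss} makes the
right side of \eqref{eq:jensen} at most $C-\log n$. The upper bound, integrated
against a member of $\mathcal Q$ of width $n^{-1/2}$, gives
$F(Q^*)\le C+\log n$. The two logarithms cancel, much as in Catoni's localized
bounds \cite{Catoni}, and $\E_{Q^*}\rho\le C$ follows. Appendix~\ref{app:B} has
the details.

\begin{corollary}[Variational Bayes Estimator Convergence]\label{cor:mean}
Under Assumptions \ref{as:1} and \ref{as:3},
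\[
\|\E_{Q^*}\theta-\theta_0\|\le\E_{Q^*}\|\theta-\theta_0\|=O_p(n^{-1/2}).
\]
Hence $\varepsilon_n^{-1}\E_{Q^*}\|\theta-\theta_0\|\to0$ in
$\Prob_0$-probability whenever $n\varepsilon_n^2\to\infty$.
\end{corollary}

\section{Conclusion}

Contraction of the variational posterior follows from the conditional mean
identity \eqref{eq:b} and the convexity of the loss. No estimate of the
partition function is required. Irregularity of the row sums enters only
through Lemma~\ref{lem:T}, so the results hold for any matrices with bounded
row sums that satisfy the conclusion of that lemma. As a supplement,
Appendix~\ref{app:sparse} checks this for regular graphs of fixed degree, the
type of graph used in the simulations of \cite{KBM}.

\appendix

\section{Proofs of the lemmas}\label{app:A}

\subsection{Preliminary notation}
For $u,v\in\R^n$, write $\langle u,v\rangle=u^\top v/n$. By
Assumption~\ref{as:1}, $A$ maps $[-1,1]^n$ into $[-\gamma,\gamma]^n$; in
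particular $|m_i|\le\gamma$. We use repeatedly that $\tanh$ is $1$-Lipschitz.
Since $\rho=h\min\{h,\sqrt n\}$, considering the cases $h\le R$ and $h>R$ shows
that
\begin{equation}\label{eq:elem}
Rh\le\rho+R^2\quad\text{for }0\le R\le\sqrt n;
\qquad\text{in particular, }h\le\rho+1.
\end{equation}

\subsection{Technical details of Lemma \ref{lem:var}}
\begin{proof}
Let $\xi_j=f_j(x_j-b_j)$. This formula makes sense for all $x\in[-1,1]^n$, and
there $|f_j|\le a$ and $|x_j-b_j|\le2$. Since $f_i$ does not involve $x_i$,
\eqref{eq:b} shows that $\xi_i$ is orthogonal to every function of
$(x_k)_{k\ne i}$.

For $j\ne i$, let $\xi_j^{(i)}$ be $\xi_j$ with $x_i$ replaced by $0$. The
replacement moves $f_j$ by $|D_{ji}|$ and $b_j$ by at most $\beta_0A_{ji}$.
Hence
\[
\E_0[\xi_i\xi_j]=\E_0\big[\xi_i(\xi_j-\xi_j^{(i)})\big]
\le2a\,(2|D_{ji}|+a\beta_0A_{ji}).
\]
For fixed $j$, these terms sum over $i\neq j$ to at most
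$(4+2\beta_0\gamma)a^2$. Add $\E_0\xi_j^2\le4a^2$ and sum over $j$.
\end{proof}

\subsection{Technical details of Lemma \ref{lem:T}}
\begin{proof}
Put $t=\tanh(\beta_0\bar m+B_0)$, so that $|b_i-t|\le\beta_0|m_i-\bar m|$. Let
$w\in[-1,1]^n$ be nonrandom. As $A$ is symmetric, $m=Ax$ and $r=A\one$, we have
\[
\langle w,\bar m\one-tr\rangle
=\langle w,\bar m\one-m\rangle+\langle Aw,b-t\one\rangle+\langle Aw,x-b\rangle .
\]
Since $\frac1n\sum_i|m_i-\bar m|\le\sqrt{T_n}$, the first two terms on the
right are at most $\sqrt{T_n}$ and $\beta_0\gamma\sqrt{T_n}$ in absolute value.
The third is $O_p(n^{-1/2})$ by Lemma~\ref{lem:var} with $f=Aw$. Taking
$w=(r-\bar r\one)/\gamma$ and then $w=\one$, we obtain
\[
\max\Big\{\frac{v_n}{\gamma}\,|t|,\ |\bar m-t\bar r|\Big\}
\le(1+\beta_0\gamma)\sqrt{T_n}+o_p(1).
\]
By Assumption~\ref{as:3}, $v_n$ is bounded away from zero for large $n$. So
there is a constant $C_1>0$ with
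\[
|\tanh B_0|\le|t|+\beta_0|\bar m|
\le(1+\beta_0\gamma)|t|+\beta_0|\bar m-t\bar r|
\le C_1\sqrt{T_n}+o_p(1).
\]
As $B_0\ne0$, the lemma holds with $\tau=(\tanh B_0)^2/(4C_1^2)$.
\end{proof}

\subsection{Technical details of Lemma \ref{lem:loss}}
\begin{proof}
With $z_i=(m_i,1)^\top$, the Hessian of $\Lambda$ is
$H(\theta)=\sum_i\sech^2(\beta m_i+B)\,z_iz_i^\top$. The positive semidefinite
matrix $\frac1n\sum_iz_iz_i^\top$ has determinant $T_n\ge\tau$ and trace at
most $1+\gamma^2$, so its eigenvalues lie in
$[\tau/(1+\gamma^2),\,1+\gamma^2]$. Thus $0\preceq H\preceq(1+\gamma^2)nI$
everywhere, and
\[
H(\theta)\succeq6\kappa nI\quad\text{if }\|\theta-\theta_0\|\le1,
\qquad\text{where }
\kappa=\frac{\tau\sech^2((\beta_0+1)\gamma+|B_0|+1)}{6(1+\gamma^2)}.
\]
For $u=\theta-\theta_0\ne0$, Taylor's formula reads
\[
\Lambda(\theta)=\nabla\Lambda(\theta_0)^\top u
+\int_0^1(1-s)\,u^\top H(\theta_0+su)\,u\,ds .
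\]
The linear term is at most $Kh$ in absolute value. The integral is at most
$(1+\gamma^2)h^2/2$, which gives the upper bound. For the lower bound, restrict
the integral to $s\le s_0=\min\{1,1/\|u\|\}$. Since
$\int_0^{s_0}(1-s)\,ds\ge s_0/2$, it is at least
$3\kappa n\|u\|^2s_0=3\kappa\rho$. Finally, \eqref{eq:elem} with $R=K/\kappa$
gives $Kh\le\kappa\rho+K^2/\kappa$. Hence
$\Lambda\ge2\kappa\rho-K^2/\kappa$.
\end{proof}

\section{Proofs of the main results}\label{app:B}

\subsection{Proof of Theorem \ref{thm:main}}
Take $\tau$ from Lemma~\ref{lem:T}. The coordinates of
$-\nabla\Lambda(\theta_0)$ are $m^\top(x-b)$ and $\one^\top(x-b)$. Apply
Lemma~\ref{lem:var} with $f=Ax$ and with $f=\one$. Together with Markov's
inequality and Lemma~\ref{lem:T}, this gives
\begin{equation}\label{eq:good}
\limsup_{n\to\infty}\Prob_0(\mathcal E_K^c)
\le\frac{(8+2\beta_0\gamma)(1+\gamma^2)}{K^2}.
\end{equation}
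Now fix $K$, $n\ge(K/\kappa)^2$ and $x\in\mathcal E_K$. Below, $C$ denotes
constants that depend only on $\theta_0,\gamma,\tau,K$.

The lower bound of Lemma~\ref{lem:loss} and \eqref{eq:elem} give
$\kappa\rho-\Lambda\le C-\kappa h$. Since $p\le1$ by \eqref{eq:prior},
\begin{equation}\label{eq:int}
\int_\Theta e^{\kappa\rho-\Lambda}p\,d\theta
\le e^C\int_{\R^2}e^{-\kappa\sqrt n\|u\|}\,du=\frac{2\pi e^C}{\kappa^2n}.
\end{equation}

Let $Q_n\in\mathcal Q^{\bf MF}\subseteq\mathcal Q$ be the law under which
$\log\beta\sim N(\log\beta_0,1/n)$ and $B\sim N(B_0,1/n)$. The formulas for
normal divergences and log-normal moments give
\begin{align*}
\KL(Q_n,P)&=\log n+\frac1n-1+\frac{(\log\beta_0)^2+B_0^2}{2},\\
\E_{Q_n}h^2&=1+n\beta_0^2\big(e^{2/n}-2e^{1/(2n)}+1\big)
\le1+n\beta_0^2(e^{2/n}-1)\le1+e^2\beta_0^2 .
\end{align*}
So the upper bound of Lemma~\ref{lem:loss} yields $F(Q_n)\le\log n+C$. By
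\eqref{eq:jensen}, \eqref{eq:opt} and \eqref{eq:int},
\[
\kappa\,\E_{Q^*}\rho
\le F(Q_n)+1+\log\int_\Theta e^{\kappa\rho-\Lambda}p\,d\theta
\le(\log n+C)+(C-\log n)=2C .
\]
Since $K$ in \eqref{eq:good} is arbitrary, $\E_{Q^*}\rho=O_p(1)$.

For $\varepsilon_n\le1$ we have $\rho\ge n\varepsilon_n^2$ outside
$\mathcal U_{\varepsilon_n}$, so
$Q^*(\mathcal U_{\varepsilon_n}^c)\le\E_{Q^*}\rho/(n\varepsilon_n^2)$. For the
radius in \eqref{eq:KBM}, $n\varepsilon_n^2/M_n=n\epsilon_n^2\log n\to\infty$,
which gives the last assertion. \qed

\subsection{Proof of Corollary \ref{cor:mean}}
The first inequality is convexity of the norm. By \eqref{eq:elem} and
Theorem~\ref{thm:main},
$\sqrt n\,\E_{Q^*}\|\theta-\theta_0\|=\E_{Q^*}h\le1+\E_{Q^*}\rho=O_p(1)$. \qed

\subsection{Supplement: graphs of bounded degree}\label{app:sparse}
This subsection is not used above. We show that Lemma~\ref{lem:T}, and hence
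Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}, remain true if
Assumption~\ref{as:3} is replaced by $\liminf_n\frac1n\sum_{i,j}A_{ij}^2>0$.
This is the condition under which \cite[Theorem 1.15]{GM} treats the maximum
pseudo-likelihood estimator.

Let $D$ be $A^2$ with its diagonal set to zero. Its entries are nonnegative and
its row sums are at most $\gamma^2$. Since $(Am-Dx)_i=x_i\sum_jA_{ij}^2$,
\begin{align*}
\frac1n\sum_{i,j}A_{ij}^2(1-x_ib_i)
&=\langle m-\bar m\one,A(x-b)\rangle+\bar m\langle r,x-b\rangle
-\langle Dx,x-b\rangle\\
&\le2\gamma\sqrt{T_n}+o_p(1),
\end{align*}
by Lemma~\ref{lem:var} with $f=r$ and with $f=Dx$. For large $n$ the left side
is bounded below by a positive constant, because
$1-x_ib_i\ge1-\tanh(\beta_0\gamma+|B_0|)>0$. The claim follows. \qed

\end{document}
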